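# Matching Upper and Lower Bounds for the Uniform Deviation of Empirical Measures

Claude

*Autonomous unpublished manuscript*

If $\mu_n$ is the empirical measure of $n$ independent observations with law $\mu$, and $\mathcal A$ is a countable class of sets, we bound $P\{\sup_{\mathcal A}(\mu_n(A)-\mu(A))>\varepsilon\}$ from above and from below by one expression, the cheapest union bound over partitions of $\mathcal A$. The two sides differ only in constants, outside and inside the expression. These do not depend upon the class, provided that one of its sets has probability bounded away from 0 and 1, and that $\varepsilon$ is small but at least $n^{-1/2}$ and at least twice the expected supremum. In the same sense we find the best distribution-free bound for each countable Vapnik–Chervonenkis class, for $n^{-1/2}\le\varepsilon\le\varepsilon_0$. It follows that a countable class satisfies the Dvoretzky–Kiefer–Wolfowitz inequality if and only if its antichains of sets containing a common point and missing another have bounded size.

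*AMS subject classification:* 60E15, 62G30. *Key words and phrases:* Empirical measure, probability inequality, lower bound, shatter coefficient.

## 1. INTRODUCTION

Draw $X_1,\dots,X_n$ independently from a probability measure $\mu$ on a measurable space, and let $\mu_n(A)$ be the fraction of them that fall in $A$. Throughout, $\mathcal A$ is a countable class of measurable sets, at least one of which is neither empty nor the whole space. Put

$$U_n=\sup_{\mathcal A}|\mu_n(A)-\mu(A)|,\qquad U_n^+=\sup_{\mathcal A}(\mu_n(A)-\mu(A)),\qquad t=n\varepsilon^2 .$$

Adding the complements to $\mathcal A$ turns $U_n^+$ into $U_n$. We ask for the order of magnitude of the tails of these variables.

The inequality

$$P\{U_n>\varepsilon\}\le Ce^{-2n\varepsilon^2}\qquad\text{for all }n,\ \varepsilon,\ \mu \tag{1.1}$$

holds for a single set (Hoeffding [10]) and for the half-lines (Dvoretzky, Kiefer and Wolfowitz [8]; Massart [15] obtained $C=2$). Kiefer [12] proved it for orthants with any exponent below 2. Let $N_{\mathcal A}(x_1,\dots,x_m)$ be the number of traces of $\mathcal A$ on $m$ points, and $s(\mathcal A,m)$ its maximum. Improving on Vapnik and Chervonenkis [20], Devroye [5] showed that the exponent 2 is available for every class:

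$$P\{U_n>\varepsilon\}\le C\,s(\mathcal A,n^2)\,e^{-2t}. \tag{1.2}$$

After work of Alexander [2] and Massart [14], Talagrand [19] proved for classes of Vapnik–Chervonenkis (VC) dimension $V$ that

$$P\{U_n>\varepsilon\}\le C_V\,t^{V-1/2}e^{-2t},\qquad t\ge1. \tag{1.3}$$

See also the recent note [11].

For a given class these bounds may be far from the truth. For example, (1.3) does not give (1.1) for the half-lines. Matching lower bounds are known for special classes (Adler and Brown [1]), and there are two-sided entropy bounds for Gaussian processes under regularity conditions (Samorodnitsky [18]). Gaussian approximations now have additive error $n^{-1/2}$ up to logarithms [4], but this says nothing about smaller probabilities, and it leaves the Gaussian tail to be found. The closest general result known to us is that of Mourtada [17], who determines the *logarithm* of a related Gaussian integral, the Wills functional, up to a constant factor.

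We estimate the probability itself. Let $\rho(A,B)=\mu(A\triangle B)$. For $\mathcal C\subseteq\mathcal A$ let $\rho(\mathcal C)$ be its diameter, and put

$$\omega(\mathcal C)=\sup_{A\in\mathcal C}P\{\mu_n(A)-\mu(A)>\varepsilon\},\qquad w(\mathcal C)=nE\sup_{A\in\mathcal C}(\mu_n(A)-\mu(A)),$$

$$\Gamma(\lambda)=\inf\sum_i\omega(\mathcal C_i)\exp\{\lambda w(\mathcal C_i)+\lambda^2n\rho(\mathcal C_i)\}.$$

The infimum is over all partitions of $\mathcal A$ into cells $\mathcal C_i$.

**THEOREM 1.** *For $0<a\le1/2$ there are positive constants $c,C$, depending upon $a$ only, with the following property. If some $A_0\in\mathcal A$ has $a\le\mu(A_0)\le1-a$, and $\max(n^{-1/2},2EU_n^+)\le\varepsilon\le c$, then*

$$c\,\Gamma(c\varepsilon)\le P\{U_n^+>\varepsilon\}\le C\,\Gamma(C\varepsilon). \tag{1.4}$$

*Note.* No dimension or entropy condition is imposed. The partition into singletons gives the union bound, and the partition with one cell gives a concentration inequality. Combining the two through a partition is the method of Talagrand [19], which our upper bound follows. The main content of (1.4) is the converse: this method is optimal for every class and every $\mu$ covered by the theorem.

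We turn to bounds that are free of $\mu$. For $\tau>0$, call $A$ *balanced* if $|\mu(A)-\frac12|\le 1/(4\sqrt{1+\tau})$, and define

$$q(\mathcal A,\tau)=\sup_{\mu,\pi}\Big(\iint e^{-\tau\mu(A\triangle B)}\,\pi(dA)\,\pi(dB)\Big)^{-1},$$

where $\pi$ ranges over the finitely supported probability measures on the balanced members of $\mathcal A$. The integral, which we call the *energy*, is the probability that two independent sets drawn from $\pi$ have the same trace on a sample of Poisson($\tau$) size. For a fixed metric space, the reciprocal of the least energy is known as the maximum diversity [16]. Conditioning on the sample and using Markov's inequality for its size gives

$$1\le q(\mathcal A,\tau)\le2s(\mathcal A,\lceil2\tau\rceil). \tag{1.5}$$

The Kullback–Leibler divergence of the Bernoulli($p+x$) law from the Bernoulli($p$) law is

$$D(p,x)=\int_0^x\frac{x-y}{(p+y)(1-p-y)}\,dy .$$

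Put $\psi(\varepsilon)=\inf_pD(p,\varepsilon)$. Since $1/(y(1-y))\ge4+16(y-\frac12)^2$, we have $\psi(\varepsilon)\ge2\varepsilon^2+\frac49\varepsilon^4$. Also $\psi(\varepsilon)\sim2\varepsilon^2$ as $\varepsilon\to0$. Finally, let

$$\kappa(\mathcal A,t)=\sup_{n,\mu}\ e^{2t}P\{U_n>\sqrt{t/n}\}.$$

This is the best function of $t$ that can stand in front of $e^{-2t}$.

**THEOREM 2.** *There are universal positive constants $\varepsilon_0,c,c',C'$, and constants $C_V$, such that for every class of VC dimension at most $V$ and for $n^{-1/2}\le\varepsilon\le\varepsilon_0$,*

$$c\,q(\mathcal A,c't)\frac{e^{-n\psi(\varepsilon)}}{\sqrt t}\le\sup_\mu P\{U_n>\varepsilon\}\le C_V\,q(\mathcal A,C't)\frac{e^{-n\psi(\varepsilon)}}{\sqrt t}. \tag{1.6}$$

*Moreover, for all $t\ge1$,*

$$c\,t^{-1/2}q(\mathcal A,c't)\le\kappa(\mathcal A,t)\le C_V\,t^{-1/2}q(\mathcal A,C't). \tag{1.7}$$

*The lower bounds do not require finite VC dimension.*

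*Note.* By (1.5), the argument $n^2$ in (1.2) can be reduced to a constant times $n\varepsilon^2$, at the price of a constant depending upon $V$. This implies (1.3), although we do not recover Talagrand's explicit dependence upon $V$. The constants inside $\Gamma$ and $q$ differ on the two sides. The bounds therefore have a bounded ratio when rescaling the argument changes these functions by a bounded factor, as happens for powers and logarithms.

Theorem 2 is precise enough to tell which classes satisfy (1.1). For points $x,y$ let $\mathcal A_{xy}=\{A\in\mathcal A: x\in A,\ y\notin A\}$. An *antichain* is a family in which no set contains another.

**THEOREM 3.** *For $t\ge1$, one of the following holds.*

1. *The sizes of the families $\mathcal A_{xy}$ are bounded, and $\kappa(\mathcal A,t)\asymp t^{-1/2}$.*
2. *Their sizes are unbounded, the sizes of their antichains are bounded, and $\kappa(\mathcal A,t)\asymp1$.*
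3. *The sizes of their antichains are unbounded, and $\kappa(\mathcal A,t)\ge c\sqrt t/\log(2t)$.*

*The constants in 1 and 2 may depend upon $\mathcal A$. In particular, (1.1) holds for some $C$ if and only if the antichains in the families $\mathcal A_{xy}$ have bounded size.*

*Note.* The half-lines and the dyadic intervals fall under 2, and the intervals under 3. For the class $\{\{0,j\}:j\ge1\}$ on the integers, the exact order of $\kappa$ is $\sqrt t/\log(2t)$. Thus the gap between 2 and 3 cannot be widened.

## 2. PROOF OF THEOREM 1

Write $u=n\varepsilon$, $Z(A)=n(\mu_n(A)-\mu(A))$, $\omega(A)=\omega(\{A\})$, and

$$F(\mathcal C)=\{\sup_{\mathcal C}Z>u\},\qquad h_\lambda(\mathcal C)=\lambda w(\mathcal C)+\lambda^2n\rho(\mathcal C).$$

We use the following form of a result of Klein and Rio [13, Theorem 1.1 and Corollary 1.1]. Let $Y$ be the supremum of countably many sums $\sum_if_i(\xi_i)$, where the $\xi_i$ are independent, $Ef_i(\xi_i)=0$, $|f_i|\le2$, and each sum has variance at most $\sigma^2$. Then, for $0\le\theta\le T$,

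$$\log Ee^{\theta Y}\le\theta EY+C(T)\theta^2(EY+\sigma^2),\qquad \operatorname{Var}Y\le\sigma^2+4EY. \tag{2.1}$$

Put $C_0=C(1)$. If $\mathcal C$ is the union of $\mathcal C_1,\dots,\mathcal C_N$, fix $B\in\mathcal C$ and apply (2.1) to each $\sup_{\mathcal C_j}(Z(A)-Z(B))$. Jensen's inequality gives

$$w(\mathcal C)\le(1+C_0\theta)\max_jw(\mathcal C_j)+C_0\theta n\rho(\mathcal C)+\theta^{-1}\log N,\qquad0<\theta\le1. \tag{2.2}$$

Fix $0<b\le1/4$, and call $A$ *central* if $b\le\mu(A)\le1-b$. Until the last step of this section, classes are finite and consist of central sets, and $n^{-1/2}\le\varepsilon\le\varepsilon_0\le b/4$. The small number $\varepsilon_0$ and all constants depend upon $b$ only.

*Binomial estimates.* Let $B$ be central, $p=\mu(B)$, $z=Z(B)$ and $\Lambda(x)=nD(p,x/n)$. On $[0,2u]$ we have $4x/n\le\Lambda'(x)\le Cx/n$, and Stirling's formula gives $P\{z=x\}\asymp n^{-1/2}e^{-\Lambda(x)}$ at the possible values of $z$. Hence

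$$P\{z>x\}\asymp P\{x<z\le2u\}\asymp(1+x/\sqrt n)^{-1}e^{-\Lambda(x)},\qquad0\le x\le u.$$

For the lower bound, sum over $(x,\,x+n/(x+\sqrt n)]$. The upper bound is trivial for $x\le\sqrt n$. For larger $x$, use that successive terms beyond $x$ have ratio at most $1-x/n$. It follows that

$$\omega(B)\asymp t^{-1/2}e^{-nD(p,\varepsilon)},\qquad\omega(B)\ge e^{-Ct}, \tag{2.3}$$

$$P\{z_+>u-x\}\le Le^{L\varepsilon x}\omega(B),\qquad x\ge0, \tag{2.4}$$

$$P\{u-x<z\le2u\}\ge ce^{2\varepsilon x}\omega(B),\qquad0\le x\le u, \tag{2.5}$$

where $L\ge1$ is a constant. Since $|\partial D(p,\varepsilon)/\partial p|\le C\varepsilon^2$, we also have

$$|\log\omega(A)-\log\omega(B)|\le C+Ct\rho(A,B). \tag{2.6}$$

*Conditioning on one set.* Let $B\in\mathcal C$. Given $z$, the sample consists of $k=np+z$ independent points with law $\mu(\cdot\mid B)$ and $n-k$ with law $\mu(\cdot\mid B^c)$. For every set $A$,

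$$Z(A)=(1-\gamma_A)z+Y(A),\qquad\gamma_A=\frac{\mu(B\setminus A)}p+\frac{\mu(A\setminus B)}{1-p}, \tag{2.7}$$

where $Y(A)$ is the sum of the conditionally centered values of $I_A-I_B$. We have $\rho(A,B)\le\gamma_A\le\rho(A,B)/b$, and the conditional variance of $Y(A)$ is at most $n\rho(A,B)/b$. Put $Y^*=\max_{\mathcal C}Y\ge Y(B)=0$. Then

$$\varepsilon E(Y^*\mid z)\le Ch_\varepsilon(\mathcal C)\quad\text{for all }z, \tag{2.8}$$

$$\varepsilon E(Y^*\mid z)\ge c\,(\varepsilon w(\mathcal C)-t\rho(\mathcal C)/b)\quad\text{for }|z|\le2u. \tag{2.9}$$

To see this, let $\phi(k,l)$ be the expectation of $Y^*$ with $k$ points inside $B$ and $l$ outside. The function $\phi$ is subadditive, and by Jensen's inequality it is nondecreasing in each argument. If $|z|\le2u$, then $k$ and $n-k$ are at least $bn/2$, so $\phi(n,n)\le\lceil2/b\rceil\phi(k,n-k)$. This event has probability at least $1/2$, whence $EY^*\le\phi(n,n)\le CEY^*$. Finally, $|EY^*-w(\mathcal C)|\le u\rho(\mathcal C)/b$ by (2.7).

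**LEMMA 1.** *There are constants $C_1\ge1$ and $0<c_1\le1/2$ such that, for $B\in\mathcal C$ and any set $B'$,*

$$P\{F(\mathcal C),\ Z(B')\ge Z(B)\}\le C_1\omega(B)\exp\{C_1h_\varepsilon(\mathcal C)-c_1t\rho(B,B')\}. \tag{2.10}$$

*Consequently, if $B_i\in\mathcal C_i$ and*

$$\sum_{j\ne i}C_1\exp\{C_1h_\varepsilon(\mathcal C_i)-c_1t\rho(B_i,B_j)\}\le\tfrac12\quad\text{for every }i, \tag{2.11}$$

*then $P\{\bigcup_iF(\mathcal C_i)\}\ge\frac12\sum_iP\{F(\mathcal C_i)\}$.*

*Proof.* If $\rho(\mathcal C)>b$, then $h_\varepsilon(\mathcal C)\ge bt$, and by (2.3) the right side of (2.10) exceeds 1 for large $C_1$. Otherwise $\gamma_A\le1$ on $\mathcal C$, so $F(\mathcal C)$ implies $Y^*\ge\xi$, where $\xi=(u-z_+)_+$. By (2.8) and (2.1) with $\theta=6L\varepsilon$,

$$P\{F(\mathcal C)\mid z\}\le\exp\{Ch_\varepsilon(\mathcal C)-6L\varepsilon\xi\}.$$

Also, for small $c_1$,

$$P\{Z(B')\ge Z(B)\mid z\}\le\exp\{2L\varepsilon\xi-2c_1t\rho(B,B')\}.$$

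For $z<u/2$ this holds because the right side is at least 1. For $z\ge u/2$ the event implies $Y(B')\ge u\rho(B,B')/2$, and Bernstein's inequality applies.

The conditional probability of the intersection is at most the geometric mean of these two bounds. By (2.4),

$$Ee^{-2L\varepsilon\xi}=\int_0^\infty2L\varepsilon e^{-2L\varepsilon x}P\{z_+>u-x\}\,dx\le2L\omega(B).$$

This proves (2.10).

The events $F(\mathcal C_i)\cap\{Z(B_j)<Z(B_i)\text{ for all }j\ne i\}$ are disjoint. Under (2.11), the $i$th has probability at least $P\{F(\mathcal C_i)\}-\omega(B_i)/2\ge P\{F(\mathcal C_i)\}/2$. ∎

Taking $B'=B$ gives

$$P\{F(\mathcal C)\}\le C_1\omega(\mathcal C)\exp h_{C_1\varepsilon}(\mathcal C). \tag{2.12}$$

Summing over cells proves the upper bound in (1.4) for central classes. The next lemma is a converse for cells whose expected supremum is large compared with their diameter.

**LEMMA 2.** *There is a constant $C_2$ such that, if $B\in\mathcal C$, $1\le H\le t$ and $\varepsilon w(\mathcal C)\ge C_2(H+t\rho(\mathcal C))$, then $P\{F(\mathcal C)\}\ge c\,\omega(B)e^H$.*

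*Proof.* Suppose that $u-H/\varepsilon<z\le2u$, and put $\phi=E(Y^*\mid z)$. By (2.7), $F(\mathcal C)$ occurs if $\varepsilon Y^*\ge H+2t\rho(\mathcal C)/b$. For large $C_2$, (2.9) gives

$$\varepsilon\phi/2\ge H+2t\rho(\mathcal C)/b,\qquad n\rho(\mathcal C)/b+4\phi\le\phi^2/8 .$$

By (2.1) and Chebyshev's inequality, $Y^*\ge\phi/2$ with conditional probability at least $1/2$. Now use (2.5). ∎

The key step is to take an optimal partition and exploit the fact that its cells can be neither split nor merged with profit. In the next lemma $\omega$ may be any function from $\mathcal A$ to $(0,1]$, with $\Gamma$ defined accordingly. The $l$th *layer* is $\{A:e^{-l-1}<\omega(A)\le e^{-l}\}$.

**LEMMA 3.** *Let $0<\lambda\le1/2$, $S\ge1$, $0<\alpha\le1/4$ and $d=\lambda^2n\rho$. There are disjoint subclasses $\mathcal C_i$, each within one layer, and sets $B_i\in\mathcal C_i$, such that with $H_i=1+h_\lambda(\mathcal C_i)$ and $d_{ij}=d(B_i,B_j)$:*

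(i) *every partition of $\mathcal C_i$ into $N$ pieces has a piece $\mathcal D$ with $h_\lambda(\mathcal D)\ge h_\lambda(\mathcal C_i)-\log N$;*

(ii) *$d_{ij}\ge S(H_i+H_j)$ for $i\ne j$;*

(iii) *for every $i$ and $R\ge1$, each layer contains at most $e^{C_3R}$ of the $B_j$, $j\ne i$, with $d_{ij}\le R$;*

(iv) *$\Gamma(\eta\lambda)\le C_\alpha\sum_i\omega(B_i)e^{\alpha H_i}$, where $\eta=\alpha/(4C_3S)$.*

*Here $C_3\ge1$ is universal and $C_\alpha$ depends upon $\alpha$ only.*

*Proof.* Partition each layer so as to minimize $\sum\exp h_\lambda(\mathcal C)$. Choose $B_i$ in each cell $\mathcal C_i$. Minimality gives (i) for all cells.

Consider $N$ cells of one layer with $H_j\le R$, whose sets $B_j$ are within $d$-distance $R$ of a common set. Their union $\mathcal G$ has $d$-diameter at most $4R$. By (2.2) with $\theta=2\lambda$, we have $h_\lambda(\mathcal G)\le\frac12\log N+\frac12C_3R$, where $C_3=10+18C_0$. By minimality, $N\le\exp h_\lambda(\mathcal G)$. Therefore

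$$\log N\le C_3R,\qquad h_\lambda(\mathcal G)\le C_3R. \tag{2.13}$$

Give a cell $\mathcal C_i$ of layer $l$ the value $v_i=e^{-l+\alpha H_i/2}$. Go through all cells in order of decreasing value, and keep a cell if it satisfies (ii) with each cell kept so far. For kept cells with $j\neq i$, $d_{ij}\le R$ implies $H_j\le R$. Thus (iii) follows from (2.13).

Attach each cell $j$ to a kept cell $i$ with $v_j\le v_i$ and $d_{ij}\le S(H_i+H_j)$, a kept cell being attached to itself. Let $\mathcal G(i,l,m)$ be the union of the cells $j$ of layer $l$ that are attached to $i$ and have $\lceil H_j\rceil=m$. These unions partition $\mathcal A$. By (2.13) with $R=S(H_i+m)$,

$$h_{\eta\lambda}(\mathcal G(i,l,m))\le\eta\,h_\lambda(\mathcal G(i,l,m))\le\alpha(H_i+m)/4 .$$

The union is empty unless $e^{-l}\le v_ie^{-\alpha(m-1)/2}$. Summing over $l$ gives

$$\Gamma(\eta\lambda)\le\sum_{i\text{ kept}}\ \sum_{m\ge1}2v_ie^{-\alpha(m-1)/2}e^{\alpha(H_i+m)/4},$$

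which implies (iv). ∎

*The lower bound for central classes.* Assume that $w(\mathcal A)\le u/2$. Apply Lemma 3 with

$$\alpha=c_1/2,\qquad S=2C_1/c_1,\qquad\lambda=\varepsilon/K,$$

where $K\ge\max(3,6C_2)$ will be chosen below. Thus $t\rho=K^2d$. We claim that

$$P\{F(\mathcal C_i)\}\ge c\,\omega(B_i)e^{\alpha H_i}. \tag{2.14}$$

Put $h=h_\lambda(\mathcal C_i)$, so that $h\le t/(2K)+t/K^2\le t$. The claim is trivial for bounded $h$. We may therefore assume that $h\ge1$ and $C_1e^{-c_1h/2}\le1/2$. Take a maximal subset of $\mathcal C_i$ whose mutual $\rho$-distances are at least $h/t$, and let $N$ be its size.

If $N\ge e^{\alpha h}$, then any $\lceil e^{\alpha h}\rceil$ of its members, taken as singleton cells, satisfy (2.11). They lie in one layer, so Lemma 1 gives (2.14).

If $N<e^{\alpha h}$, split $\mathcal C_i$ into $N$ pieces of diameter at most $2h/t$. By (i), one piece $\mathcal D$ has

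$$\lambda w(\mathcal D)\ge(1-\alpha-2K^{-2})h\ge h/2 .$$

Then $\varepsilon w(\mathcal D)\ge Kh/2\ge C_2(h+t\rho(\mathcal D))$, and Lemma 2 gives (2.14).

Next we check (2.11) for the cells $\mathcal C_i$. By (ii),

$$C_1h_\varepsilon(\mathcal C_i)-c_1t\rho(B_i,B_j)\le K^2(C_1H_i-c_1d_{ij})\le-c_1K^2d_{ij}/2 .$$

By (2.6), the sets $B_j$ with $d_{ij}\le R$ lie in at most $CK^2R$ layers. By (iii), and since $d_{ij}\ge2$, the sum in (2.11) is at most

$$\sum_{R=2}^\infty CK^2R\,\exp\{C_3R-c_1K^2(R-1)/2\}.$$

This is below $1/2$ when $K$ is a large constant. Lemma 1, (2.14) and (iv) now give

$$P\{F(\mathcal A)\}\ge c\sum_i\omega(B_i)e^{\alpha H_i}\ge c\,\Gamma(\eta\varepsilon/K).$$

*General classes.* By (2.3), $\omega(A_0)\ge e^{-Mt}$ with $M=M(a)$. Let $\mathcal A'$ consist of the noncentral sets, for a value $b\le a$. Apply (2.1) to $\sup_{\mathcal A'}Z$ with $\sigma^2=nb$, $w(\mathcal A')\le u/2$ and $\theta=4(M+2)\varepsilon$. If $b$ and $\varepsilon$ are small in terms of $a$, then

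$$\omega(\mathcal A')\le P\{F(\mathcal A')\}\le e^{-\theta u/4}\le e^{-2t}\omega(A_0).$$

For $\lambda\le\varepsilon$ we have $h_\lambda(\mathcal A')\le2t$, so $\mathcal A'$ costs at most $\omega(A_0)$ as an extra cell. Both $P\{F(\mathcal A)\}$ and $\Gamma$ are at least $\omega(A_0)$, and both increase with the class. Hence (1.4) holds for finite classes.

For a countable class the upper bound follows by monotone convergence. For the lower bound, take optimal partitions of finite subclasses increasing to $\mathcal A$. Along a diagonal subsequence, the relation "$A$ and $B$ share a cell" is eventually constant for every pair. This defines a partition of $\mathcal A$. The cost of a cell is the supremum of the costs of its finite subsets, so the limiting partition costs no more than the supremum of the finite optima. ∎

## 3. PROOF OF THEOREM 2

Fix a universal $b\le1/4$ with $36C_0b\le1$, so that the constants of Section 2 are universal. Put $\beta=t^{-1/2}e^{-n\psi(\varepsilon)}$. The function $D(\cdot,\varepsilon)$ is minimized at some $p^*\in[\frac12-\varepsilon,\frac12]$. On $[b,1-b]$ its second derivative lies between $16\varepsilon^2$ and $C\varepsilon^2$. By (2.3), central sets satisfy

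$$c\beta e^{-Ct(\mu(A)-p^*)^2}\le\omega(A)\le C\beta e^{-8t(\mu(A)-p^*)^2}. \tag{3.1}$$

Two observations let us move the probabilities of many sets at once. First, if every member of a finite family has $\mu(A)(1-\mu(A))\ge\gamma$, then some $\mathcal A_{xy}$ contains at least a fraction $\gamma$ of the family. To see this, draw $x,y$ independently from $\mu$. Second, for a probability measure $\nu$ and $0\le p\le1$, the measure $\tilde\nu=\frac12(\nu+(1-p)\delta_x+p\delta_y)$ satisfies

$$\tilde\nu\ge\nu/2,\qquad\tilde\nu(A)=\tfrac12+\tfrac12(\nu(A)-p)\quad\text{for }A\in\mathcal A_{xy}. \tag{3.2}$$

*The lower bound.* Let $\tau=c't$, and let $(\mu,\pi)$ be admissible for $q(\mathcal A,\tau)$, with energy $\mathcal E$. Draw $\lceil1/(4\mathcal E)\rceil$ independent sets $B_i$ from $\pi$. Each sum $\sum_{j\ne i}e^{-\tau\rho(B_i,B_j)}$ has mean at most $1/4$. Hence, for some outcome, at least $1/(8\mathcal E)$ of these sums are at most $1/2$. Keep the corresponding sets, and among them a fraction $3/16$ lying in one $\mathcal A_{xy}$.

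Form $\tilde\mu$ by (3.2) with $p=\frac32-2p^*$. The kept sets have $|\tilde\mu(B_i)-p^*|\le1/(8\sqrt{1+\tau})$. If $c'$ is small, then

$$C_1\sum_{j\ne i}e^{-c_1t\tilde\mu(B_i\triangle B_j)}\le C_12^{-c_1/(2c')}\le\tfrac12 .$$

By Lemma 1 and (3.1), a sample from $\tilde\mu$ has $P\{U_n>\varepsilon\}\ge c\beta/\mathcal E$. This is the lower bound in (1.6). Letting $n\to\infty$ with $t$ fixed gives that in (1.7).

*The upper bound.* We may assume that $V\ge1$ and that $\mathcal A$ is finite. It suffices to treat $U_n^+$, since complementation preserves $q$ and $V$. We use three known facts about classes of VC dimension at most $V$:

- $EU_m\le C\sqrt{V/m}$ (see [6]).
- The class has a $\delta$-net for $\rho$ whose size is bounded in terms of $V$ and $\delta$ (Dudley [7]).
- If it has $N$ traces on $m$ points, then at most $VN$ pairs of traces differ in exactly one coordinate (Haussler, Littlestone and Warmuth [9]).

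Let $\mathcal H_{\mathcal C}(m)=E\log N_{\mathcal C}(X_1,\dots,X_m)$. If $e_i$ pairs of traces differ only at $X_i$, then deleting $X_i$ leaves $N-e_i\ge N/2$ traces. This lowers $\log N$ by at most $\min(1,2e_i/N)$, and these decrements sum to at most $2V$. Symmetry and the Efron–Stein inequality give, for $m'\ge m\ge1$,

$$\mathcal H_{\mathcal C}(m')\le\mathcal H_{\mathcal C}(m)+2V\log(m'/m),\qquad\operatorname{Var}\log N_{\mathcal C}(X_1,\dots,X_m)\le2V. \tag{3.3}$$

**LEMMA 4.** *Let $0<\lambda\le1/2$, $r=\lambda^2n\ge1$ and $\mathcal H=\mathcal H_{\mathcal C}(\lceil r\rceil)$. Then $\mathcal C$ can be split into $N$ pieces $\mathcal D$ with*

$$\log N+\max h_\lambda(\mathcal D)\le C_4\mathcal H+C_V,$$

*where $C_4\ge2$ is universal.*

*Proof.* For $x\ge1$, take a maximal $1/(xr)$-separated subset of $\mathcal C$, of size $N_x$. It gives a partition into $N_x$ pieces of diameter at most $2/(xr)$. Put $m=\lceil r\rceil\lceil x(1+\log N_x)\rceil$. Two independent uniform members of the subset have the same trace on $X_1,\dots,X_m$ with probability at most $2/N_x$. Given the sample, that probability is at least $1/N_{\mathcal C}$. By Jensen's inequality and (3.3),

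$$\log(N_x/2)\le\mathcal H_{\mathcal C}(m)\le\mathcal H+2V\log(2x(1+\log N_x)).$$

Hence

$$\log N_x\le2\mathcal H+C_V(1+\log x). \tag{3.4}$$

Put $\theta_j=2^j\lambda$, and choose $J$ with $1/2<\theta_J\le1$. Let $w_j$ be the largest $w(\mathcal D)$ over subclasses of $\mathcal C$ of diameter at most $2/(4^jr)$. By (2.2) and (3.4), for $j<J$,

$$w_j\le(1+C_0\theta_j)w_{j+1}+\theta_j^{-1}(2\mathcal H+C_V(1+j)).$$

Since $\sum_{j<J}\theta_j\le1$, we obtain $\lambda w_0\le C\lambda w_J+C\mathcal H+C_V$.

A subclass $\mathcal D$ at level $J$ has $n\rho(\mathcal D)\le8$. Fix $B\in\mathcal D$ and put $G=\max_{\mathcal D}n\mu_n(A\setminus B)$, so that $w(\mathcal D)\le EG+8$. Symmetrization and the maximal inequality for Rademacher sums give

$$EG\le8+2E\sqrt{2G\log N_{\mathcal C}(X_1,\dots,X_n)}\le8+\tfrac12EG+4\mathcal H_{\mathcal C}(n).$$

By (3.3), $w_J\le24+8\mathcal H+32V\log(1/\lambda)$. Thus $\lambda w_0\le C\mathcal H+C_V$, and the partition with $x=1$ has the required property. ∎

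Cut $[b,1-b]$ into consecutive intervals of length $t^{-1/2}$, the last possibly shorter. Let $\mathcal S$ consist of the sets whose probability lies in one of them. Apply Lemma 3 to $\mathcal S$ with all weights equal to 1, and with

$$S=2,\qquad\alpha=1/(2C_4),\qquad\lambda=C_1\varepsilon/\eta .$$

Then $r=\lambda^2n$ is a universal multiple of $t$, and $\lambda\le1/2$ if $\varepsilon_0$ is small. By (2.12) and (iv),

$$P\{F(\mathcal S)\}\le C\omega(\mathcal S)\sum_ie^{\alpha H_i}. \tag{3.5}$$

By (i) and Lemma 4, $H_i\le C_4\mathcal H_{\mathcal C_i}(\lceil r\rceil)+C_V$. A cell with large $H_i$ therefore has exponentially many traces. We turn these traces into a distribution of small energy.

Fix $k\geq 1$ such that $J_k=\{i:\lceil H_i\rceil=k\}$ is nonempty, and put $m=\lceil r/k\rceil$. By (3.3) and Chebyshev's inequality, each $\mathcal C_i$, $i\in J_k$, has at least

$$Q=\lceil c_Vk^{-2V}e^{k/C_4}\rceil$$

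traces on $X_1,\dots,X_m$ with probability at least $3/4$. Here $0<c_V\le1/2$, so $Q\le\min(e^k,2^m)$. Considering $k\le r$ and $k>r$ separately, we get $m\log Q\le2r$.

With probability at least $3/4$ we also have $U_m\le C_V\sqrt{k/r}$. So there is a sample, with empirical measure $\nu$, for which this bound holds and at least half of the cells in $J_k$ have $Q$ traces or more. From each such cell choose $Q$ sets with distinct traces. They form a family $\mathcal F$ with $|\mathcal F|\ge Q|J_k|/2$.

Put $L_0=4C_3$ and fix $A\in\mathcal F\cap\mathcal C_i$. In each cell, at most one $A'\in\mathcal F$ has the same trace as $A$. The others satisfy $L_0r\nu(A\triangle A')\ge2r/m\ge\log Q$. If $A'\in\mathcal C_j$ with $j\ne i$, then (ii) gives $r\mu(A\triangle A')\ge d_{ij}/2$. By (iii),

$$\sum_{A'\in\mathcal F}e^{-L_0r(\mu+\nu)(A\triangle A')}\le2+2\sum_{j\ne i}e^{-2C_3d_{ij}}\le C. \tag{3.6}$$

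Let $\tau=4L_0r$, which defines $C'=\tau/t$, and let $\nu'=(\mu+\nu)/2$. The values of $\nu'$ on $\mathcal F$ lie in an interval of length $C_V\sqrt{k/\tau}$. Pass to a fraction $b/2$ of $\mathcal F$ lying in one $\mathcal A_{xy}$. Then pass to a further fraction $c_V/\sqrt k$ on which $\nu'$ takes values in an interval $[p,\,p+1/(2\sqrt{1+\tau})]$ with $0\le p\le1$.

By (3.2), the remaining sets are balanced for $\tilde\nu'$, and $\tau\tilde\nu'\ge L_0r(\mu+\nu)$. Take $\pi$ uniform on them. Then (3.6) yields

$$q(\mathcal A,C't)\ge c_V\,|J_k|\,k^{-2V-1/2}e^{k/C_4}.$$

As $\alpha=1/(2C_4)$, summation over $k$ gives $\sum_ie^{\alpha H_i}\le C_V\,q(\mathcal A,C't)$.

By (3.1), the numbers $\omega(\mathcal S)$ sum to at most $C\beta$ over all the intervals. Thus (3.5) proves the upper bound for the central sets. For the noncentral sets, (2.1) with $\theta=6\varepsilon$ gives the bound

$$\exp(-6t+C_V\sqrt t+t)\le C_Ve^{-4t}\le C_V\beta .$$

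This completes the proof of (1.6).

For (1.7) it remains to treat $\varepsilon_0<\varepsilon<1$. Put $\zeta=\varepsilon_0^4/1000$, so that $\psi(\varepsilon-\zeta)\ge2\varepsilon^2+\zeta$. Take a $\delta$-net, let $\bar A$ be its member nearest to $A$, and let $Y=\sup_A(Z(A)-Z(\bar A))$. Apply (2.1) with $\theta=4/\zeta$, $EY\le C\sqrt{Vn}$ and $\sigma^2=n\delta$. For a small universal $\delta$ it gives $P\{Y>n\zeta\}\le C_Ve^{-3n}$. Chernoff's bound on the net then yields

$$P\{U_n^+>\varepsilon\}\le C_Ve^{-2t-\zeta n}\le C_Vt^{-1/2}e^{-2t}.$$

Since $q\ge1$, (1.7) follows. ∎

## 4. PROOF OF THEOREM 3

If $k+2$ points are shattered, some $\mathcal A_{xy}$ contains an antichain of size $k$. In cases 1 and 2 the VC dimension is therefore finite. By (1.7) it suffices to estimate $q(\mathcal A,\tau)$. Since $q\ge1$, the lower estimates are needed only for large $\tau$. Recall that some $\mathcal A_{xy}$ contains at least $3/16$ of any finite family of balanced sets.

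In case 1 the number of balanced sets is bounded. Hence $q\asymp1$.

In case 2, let $W$ bound the sizes of the antichains. By Dilworth's theorem, the support of an admissible $\pi$ is a union of at most $6W$ chains. Along a chain, $\rho(A,B)=|\mu(A)-\mu(B)|$. Each chain thus splits into at most $1+\sqrt\tau$ pieces of diameter at most $1/\tau$. The Cauchy–Schwarz inequality gives $q\le6eW(1+\sqrt\tau)$.

Conversely, Dilworth's theorem shows that some $\mathcal A_{xy}$ contains a strictly increasing chain $A_1,\dots,A_N$ with $N=\lfloor\sqrt\tau/4\rfloor$. Put mass $1/\tau$ on one point of each $A_{j+1}\setminus A_j$, and divide the rest equally between $x$ and $y$. The sets are balanced, and the uniform $\pi$ has energy $N^{-2}\sum_{i,j}e^{-|i-j|}\le C/N$. Thus $q\asymp1+\sqrt\tau$.

In case 3 we use a Ramsey argument on unavoidable traces, in the manner of Balogh and Bollobás [3]. Take a very large antichain in some $\mathcal A_{xy}$ and number its members. For $i<j$ choose $a_{ij}\in A_i\setminus A_j$ and $b_{ij}\in A_j\setminus A_i$. By Ramsey's theorem for triples we may pass to $A_0,\dots,A_{N+1}$ such that membership of $a_{ij}$ and $b_{ij}$ in $A_k$ depends only upon the position of $k$ relative to $i$ and $j$.

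If $a_{ij}\notin A_k$ for $i<k<j$, put $a_j=a_{j,N+1}$. Otherwise put $a_j=a_{0j}$. For $1\le j,k\le N$, the relation $a_j\in A_k$ is then one of

$$k=j,\qquad k\ne j,\qquad k\le j,\qquad k<j .$$

Reversing the order, we obtain points $b_j$ for which $b_j\in A_k$ is one of $k=j$, $k\ne j$, $k\ge j$, $k>j$.

If either list is of one of the first two types, use that list alone. Otherwise use both lists together. In each event we have a list of at most $2N$ points on which $A_1,\dots,A_N$ have distinct traces of equal size. Apply (3.2) to the uniform measure on the list. All $N$ sets then have probability $1/2$, and their mutual distances are at least $1/(4N)$. With $N=\lfloor\tau/(4\log\tau)\rfloor$, the uniform $\pi$ has energy at most $1/N+1/\tau$. Hence $q\ge c\tau/\log\tau$, as required.

Finally, (1.1) is trivial for $t<1$ when $C\ge e^2$, so it holds for some $C$ exactly when $\kappa$ is bounded on $t\ge1$. ∎

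*Note.* The class $\{\{0,j\}:j\ge1\}$ has VC dimension 1 and falls under case 3. Let $\tau$ be large, and call $j$ light if $\mu(\{j\})\le(\log\tau)/(4\tau)$. If $\pi$ gives mass at least $1/2$ to the sets with light $j$, its energy is at least $\tau^{-1/2}/4$. Otherwise it gives mass at least $1/2$ to at most $4\tau/\log\tau$ sets, and its energy is at least $(\log\tau)/(16\tau)$. Thus $q\asymp\tau/\log\tau$, and $\kappa\asymp\sqrt t/\log(2t)$ by (1.7).
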